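# An elementary proof of the nonexact oracle inequalities for classes with a subexponential envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué and Mendelson proved nonexact oracle inequalities for empirical risk minimization, with and without regularization, when the loss class has a subexponential envelope. Their proof rests on Adamczak's extension of Talagrand's concentration inequality. We prove the same theorems without appealing to any concentration theorem for empirical processes. Instead we use an inequality for a convex function of one random vector, which follows from a supporting hyperplane and passes to sums by induction. We also give a direct proof of the application to $\ell_1$-regularization.

*Key words and phrases.* Oracle inequalities, empirical risk minimization, regularization, convexity.

## 1. Introduction and main results

Consider an i.i.d. sample $Z_1,\dots,Z_n$ with law $P$, and write $Pg=\mathbb E g(Z_1)$ and $P_ng=n^{-1}\sum_i g(Z_i)$. Each element $f$ of a model $F$ has a real-valued loss function $\ell_f$, a risk $R(f)=P\ell_f$ and an empirical risk $R_n(f)=P_n\ell_f$. A *nonexact oracle inequality* for a procedure $\hat f$ is a high-probability bound
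$$R(\hat f)\le(1+\epsilon)\inf_{f\in F}R(f)+r_n,\qquad \epsilon>0 .$$
Lecué and Mendelson [9] showed that such bounds hold with fast rates for possibly unbounded losses, whatever the geometry of the model.

The difficult part of their argument is contained in a theorem of Adamczak [1]. That theorem in turn combines three results: Talagrand's concentration inequality [18] in the form given by Klein and Rio [7], the Hoffmann-Jørgensen inequality, and Talagrand's bound on the $\psi_1$ norm of a sum of independent vectors [11, Theorem 6.21].

This note removes all of these. The whole proof of the main result, Theorem A, is in Sections 2 and 3. Its tools are the inequalities of Markov and Jensen and the existence of a subgradient of a convex function on $\mathbb R^N$. Sections 4 and 5 prove the other two lettered theorems of [9].

### 1.1. Empirical risk minimization

For $\alpha\ge1$, let $\|\xi\|_{\psi_\alpha}=\inf\{c>0:\mathbb E\exp(|\xi|^\alpha/c^\alpha)\le2\}$. For a class of functions $G$, put
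$$\|P_n-P\|_G=\sup_{g\in G}|P_ng-Pg|,\qquad \sigma^2(G)=\sup_{g\in G}Pg^2,\qquad b_n(G)=\Big\|\max_{i\le n}\sup_{g\in G}|g(Z_i)|\Big\|_{\psi_1},$$
and $b_n(g)=b_n(\{g\})$. The localized star-shaped hull of $G$ is
$$V(G)_\lambda=\{\theta g:\ 0\le\theta\le1,\ g\in G,\ P(\theta g)\le\lambda\}.$$
Let $\ell_F=\{\ell_f:f\in F\}$, and let $\hat f^{\rm ERM}_n$ be a minimizer of $R_n$ over $F$.

**Theorem A.** *Let $0<\epsilon<1/2$. Suppose that $B_n\ge0$ and $\lambda^*_\epsilon>0$ satisfy*
$$P\ell_f^2\le B_nP\ell_f+\frac{B_n^2}{n}\quad(f\in F),\qquad \mathbb E\|P_n-P\|_{V(\ell_F)_{\lambda^*_\epsilon}}\le\frac\epsilon4\lambda^*_\epsilon. \tag{1.1}$$
*Let $x>0$ and*
$$\rho_n(x)\ge\max\Big(\lambda^*_\epsilon,\ 800\,\frac{(b_n(\ell_F)+B_n/\epsilon)x}{n\epsilon}\Big). \tag{1.2}$$
*Then the inequality*
$$R(\hat f_n^{\rm ERM})\le(1+3\epsilon)\inf_{f\in F}R(f)+\rho_n(x)$$
*has probability greater than $1-8e^{-x}$.*

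This is Theorem A of [9], with $800$ as its absolute constant. As there, the losses may take both signs.

The reduction to a rescaled loss class is the isomorphic method of Bartlett and Mendelson [2], which [9] also uses. What changes is the control of the rescaled class, given by Lemma 2.1. We do not know an earlier source for that lemma, but its pattern has two close predecessors. Kwapień and Szulga [8] iterate a moment inequality for one summand that involves a dilation and an arbitrary shift. Maurey's convex property $(\tau)$ [13] is an exponential inequality that tensorizes because it is asserted for all convex functions. Section 6 compares the argument with the known proofs of Talagrand's inequality.

### 1.2. Regularized empirical risk minimization

Now let $\mathcal F$ be a class equipped with a function $\operatorname{crit}:\mathcal F\to[0,\infty)$, and set $F_r=\{f\in\mathcal F:\operatorname{crit}(f)\le r\}$. Fix $0<\epsilon<1/2$. We state the hypotheses of [9] with the constants $c_0=2400$ and $K'=13$.

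**Assumption 1.1.** The losses are almost surely nonnegative. Each $F_r$ satisfies (1.1) with parameters $B_n(r)$ and $\lambda^*_\epsilon(r)$, and $b_n(\ell_{F_r})\le\phi_n(r)$, where $B_n$ and $\phi_n$ are nondecreasing. The function $\rho_n(r,x)$, defined for $r\ge0$ and $x>0$, is nondecreasing in $r$, and
$$\rho_n(r,x)\ge\max\Big(\lambda^*_\epsilon(r),\ c_0\frac{(\phi_n(r)+B_n(r)/\epsilon)(x+1)}{n\epsilon}\Big).$$
The number $\alpha=\alpha_n(\epsilon,x)$ is given by one of two alternatives.

1. The criterion is bounded by a constant $C_n\ge1$, and $\alpha=C_n$.
2. As $r\to\infty$, $\lambda_\epsilon^*(r)\to\infty$, and some $K_1>0$ satisfies $2\rho_n(r,x)\le\rho_n(K_1(r+1),x)$ for all $r,x$. For a fixed $f_0\in\mathcal F$,
$$\alpha\ge\max\big(K_1(\operatorname{crit}(f_0)+2),\ \sup\{r>0:\lambda^*_\epsilon(r)\le u\}\big),$$
where
$$u=(1+2\epsilon)\Big(3R(f_0)+2K'\big(b_n(\ell_{f_0})+B_n(\operatorname{crit}(f_0))\big)\frac{x+1}n\Big).$$

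The condition $C_n\ge1$ is implicit in [9]: without it the penalty below is undefined for small $x$. In the second alternative, the monotonicity and positivity of $\rho_n$ force $K_1\ge1$. Thus $\alpha\ge1$ in both cases.

**Theorem B.** *Suppose that Assumption 1.1 holds. Fix $x>0$, put*
$$p(f)=\rho_n\big(\operatorname{crit}(f)+1,\ x+\log\alpha_n(\epsilon,x)\big),$$
*and let $\hat f_n^{\rm RERM}$ minimize $R_n(f)+\frac2{1+2\epsilon}p(f)$ over $\mathcal F$. With probability at least $1-3e^{-x}$,*
$$R(\hat f_n^{\rm RERM})+p(\hat f_n^{\rm RERM})\le\inf_{f\in\mathcal F}\Big[(1+3\epsilon)R(f)+2p(f)+25\,\frac{(b_n(\ell_f)+B_n(\operatorname{crit}(f))/\epsilon)(x+1)}{n\epsilon}\Big].$$

### 1.3. $\ell_1$-regularization

Take $Z=(X,Y)\in\mathbb R^d\times\mathbb R$. Let $R^{(q)}(\beta)=\mathbb E|Y-\langle X,\beta\rangle|^q$, and let $R_n^{(q)}$ be its empirical version. We assume $n,d\ge2$, so that the logarithms below do not vanish.

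**Theorem C.** *For each $q\ge2$ there are constants $c(q)$ and $c'(q)$ with the following property. Suppose that $Y$ and $\|X\|_\infty$ have $\psi_q$ norms at most $K(d)$. Given $x>0$ and $0<\epsilon<1/2$, put*
$$\omega=\frac{K(d)^q(\log n)^{(4q-2)/q}(\log d)^2(x+\log n)}{n\epsilon^2},$$
*and let $\hat\beta_n$ minimize $R_n^{(q)}(\beta)+c(q)\,\omega\|\beta\|_1^q$. With probability at least $1-2e^{-x}$,*
$$R^{(q)}(\hat\beta_n)\le\inf_{\beta\in\mathbb R^d}\Big[(1+2\epsilon)R^{(q)}(\beta)+c'(q)\,\omega\,(1+\|\beta\|_1^q)\Big].$$

In [9], Theorems B and C are stated with probability $1-12e^{-x}$.

We keep the separability convention of [9]: each loss class has a countable subclass of which every member is a pointwise sequential limit. The envelopes are integrable, so the uniform bounds below extend from that subclass by dominated convergence. We therefore argue with countable classes in Section 2. The letters $C$ and $C_q$ denote constants that are absolute and that depend only on $q$, respectively.

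## 2. Preliminaries to the proofs

### 2.1. Convex functions of independent sums

In this subsection $\|\cdot\|$ is the supremum norm on $\mathbb R^N$, and the Lipschitz property refers to this norm.

**Lemma 2.1.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. centered random vectors in $\mathbb R^N$ with $\mathbb Ee^{\|\xi\|}<\infty$. Set*
$$S_n=\sum_{i=1}^n\xi_i,\qquad v=\max_{j\le N}\mathbb E\,\xi(j)^2,\qquad \tau=\mathbb E\,e^{\|\xi\|}\mathbf 1_{\{\|\xi\|>1/2\}}.$$
*Every convex $1$-Lipschitz function $\Phi:\mathbb R^N\to\mathbb R$ satisfies*
$$\mathbb Ee^{\Phi(S_n)}\le\exp\big(\mathbb E\Phi(2S_n)+n(v+\tau)\big).$$

**Proof.** First let $n=1$. After subtracting a constant, we may assume that $\Phi(0)=0$. Take a subgradient $\pi$ at $0$. Then $\langle\pi,z\rangle\le\Phi(z)\le\|z\|$ for all $z$, and hence $\|\pi\|_1\le1$. The variables $L=\langle\pi,\xi\rangle$ and $T=\Phi(\xi)$ therefore satisfy
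$$L\le T\le\|\xi\|,\qquad \mathbb EL=0,\qquad \mathbb EL^2\le v .$$
We claim that
$$e^T\le1+L+L^2+2(T-L)+e^{\|\xi\|}\mathbf 1_{\{\|\xi\|>1/2\}}. \tag{2.1}$$
If $\|\xi\|\le1/2$, this follows from $e^L\le1+L+L^2$ and $e^T-e^L\le e^{1/2}(T-L)$. Otherwise the last term alone is at least $e^T$, while $1+L+L^2$ and $T-L$ are nonnegative.

Convexity and $\Phi(0)=0$ give $2T\le\Phi(2\xi)$. Taking expectations in (2.1),
$$\mathbb Ee^T\le1+\mathbb E\Phi(2\xi)+v+\tau\le\exp\big(\mathbb E\Phi(2\xi)+v+\tau\big).$$

For $n>1$, the function $\Psi(z)=\mathbb E\Phi(z+2\xi)$ is again convex and $1$-Lipschitz. Apply the case $n=1$ to $\Phi(S_{n-1}+\cdot)$ conditionally on $S_{n-1}$, and then the induction hypothesis to $\Psi$:
$$\mathbb Ee^{\Phi(S_n)}\le e^{v+\tau}\,\mathbb Ee^{\Psi(S_{n-1})}\le\exp\big(\mathbb E\Psi(2S_{n-1})+n(v+\tau)\big).$$
Finally, $\mathbb E\Psi(2S_{n-1})=\mathbb E\Phi(2S_n)$. ∎

**Corollary 2.2.** *Let $G$ be a countable class, and let $t>0$ satisfy $8t\,b_n(G)\le1$. For $x>0$, with probability at least $1-e^{2-x}$,*
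$$\|P_n-P\|_G\le2\,\mathbb E\|P_n-P\|_G+t\sigma^2(G)+\frac x{nt}.$$

**Proof.** By Markov's inequality, it is enough to show that
$$\mathbb E\exp\big(nt\|P_n-P\|_G\big)\le\exp\big(2nt\,\mathbb E\|P_n-P\|_G+nt^2\sigma^2(G)+2\big).$$
By monotone convergence we may take $G$ finite. The display is then Lemma 2.1 for $\Phi=\|\cdot\|$ and $\xi_i=t\,(g(Z_i)-Pg)_{g\in G}$, provided that $n\tau\le2$.

To check this, let $M=\max_i\|\xi_i\|$ and $H=\max_i\max_g|g(Z_i)|$. Since $M\le t(H+\mathbb EH)$, Jensen's inequality gives
$$\mathbb Ee^{4M}\le(\mathbb Ee^{4tH})^2\le\mathbb Ee^{8tH}\le2 .$$
Hence $\mathbb Ee^M\le2^{1/4}<4/3$ and $\mathbb P(M\le1/2)\ge1-2e^{-2}>2/3$. The $n$ events "$\xi_i$ is the only one of the vectors with norm above $1/2$" are disjoint. Integrating $e^M$ over them and using independence,
$$\tfrac43\ge\mathbb Ee^M\ge n\tau\,\mathbb P(\|\xi_1\|\le1/2)^{n-1}\ge\tfrac23\,n\tau. \qquad ∎$$

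### 2.2. Isomorphic properties of the loss class

**Proposition 2.3.** *Assume (1.1). Let $x\ge1$, and let $\rho$ be at least the right-hand side of (1.2). With probability at least $1-e^{2-x}$,*
$$|R_n(f)-R(f)|\le\frac{3\epsilon}5\max(R(f),\rho)\qquad\text{for all }f\in F. \tag{2.2}$$

**Proof.** Put $\theta_f=\rho/\max(R(f),\rho)$ and $G=\{\theta_f\ell_f:f\in F\}$. Since $0<\theta_f\le1$ and $\theta_fR(f)\le\rho$, the class $(\lambda^*_\epsilon/\rho)G$ lies in $V(\ell_F)_{\lambda_\epsilon^*}$. So (1.1), together with $B_n/n\le\rho$, gives
$$\mathbb E\|P_n-P\|_G\le\frac{\epsilon\rho}4,\qquad\sigma^2(G)\le B_n\rho+\frac{B_n^2}n\le2B_n\rho,\qquad b_n(G)\le b_n(\ell_F).$$
Choose $t=20x/(n\epsilon\rho)$. By (1.2), $t\,(b_n(\ell_F)+B_n/\epsilon)\le1/40$. Corollary 2.2 therefore applies and yields
$$\|P_n-P\|_G\le\frac{\epsilon\rho}2+\frac{\epsilon\rho}{20}+\frac{\epsilon\rho}{20}=\frac{3\epsilon\rho}5 .$$
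Dividing by $\theta_f$ gives (2.2). ∎

## 3. Proof of Theorem A

There is nothing to prove when $x<1$. Otherwise let $\rho=\rho_n(x)$ and work on the event (2.2), whose probability exceeds $1-8e^{-x}$ because $e^2<8$. Write
$$\hat f=\hat f_n^{\rm ERM},\quad R^*=\inf_FR,\quad\Delta=R(\hat f)-R^*,\quad m=\max(R^*,\rho),\quad\delta=3\epsilon/5 .$$
The first condition in (1.1) implies $R^*\ge-B_n/n\ge-\rho/800$. (If $B_n=0$, every loss vanishes almost surely.)

By (2.2), $R_n(\hat f)=\inf_FR_n\le R^*+\delta m$. By (2.2) again, $R(\hat f)\le R_n(\hat f)+\delta(m+\Delta)$. Since $\delta<3/10$, these combine to give
$$\Delta\le\frac{2\delta}{1-\delta}\,m\le\frac{12}7\,\epsilon m .$$
If $R^*\ge\rho$, then $\Delta\le3\epsilon R^*$. If $R^*<\rho$, then $\Delta\le6\rho/7\le\rho+3\epsilon R^*$. In both cases $R(\hat f)\le(1+3\epsilon)R^*+\rho$. ∎

**Remark 3.1.** If $\hat f$ minimizes $R_n$ only up to an error $\eta$, the same lines give the conclusion with $2\eta$ added to the right-hand side.

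## 4. Proof of Theorem B

We first specialize Corollary 2.2 to one function.

**Lemma 4.1.** *Let $g\ge0$ and $B\ge0$ satisfy $Pg^2\le BPg+B^2/n$. For $0<a\le1$ and $x>0$, with probability at least $1-e^{-x}$,*
$$P_ng\le\Big(1+\frac a4\Big)Pg+25\Big(b_n(g)+\frac Ba\Big)\frac{x+1}n .$$

**Proof.** We may assume that $s=b_n(g)+B/a$ is positive and finite. Let $t=1/(8s)$, so that $2tB\le a/4$. Note that
$$2\,\mathbb E|P_ng-Pg|\le2\sqrt{Pg^2/n}\le tPg^2+\frac1{nt}.$$
Corollary 2.2, with $x+2$ in place of $x$, gives
$$P_ng-Pg\le2tPg^2+\frac{x+3}{nt}\le\frac a4Pg+\frac s{4n}+\frac{8s(x+3)}n,$$
which implies the claim. ∎

**Proof of Theorem B.** We follow the outline of [9]: bound the criterion of the minimizer, and then take a union bound over integer radii. Write $\hat f=\hat f_n^{\rm RERM}$ and $y=x+\log\alpha$. The function $\hat f$ minimizes
$$Q(f)=(1+2\epsilon)R_n(f)+2p(f).$$

*Step 1: with probability at least $1-e^{-x}$, $\operatorname{crit}(\hat f)\le\alpha$.* Only the second alternative needs an argument. By Lemma 4.1 with $a=1$, the event $(1+2\epsilon)R_n(f_0)\le u$ has probability at least $1-e^{-x}$. If $\operatorname{crit}(\hat f)>\alpha$, then
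$$p(\hat f)\ge\lambda^*_\epsilon(\operatorname{crit}(\hat f)+1)>u,\qquad p(\hat f)\ge\rho_n\big(K_1(\operatorname{crit}(f_0)+2),y\big)\ge2p(f_0).$$
On that event this would give $Q(\hat f)\ge2p(\hat f)>u+2p(f_0)\ge Q(f_0)$, a contradiction.

*Step 2: with probability at least $1-e^{-x}$, $R(f)+p(f)\le Q(f)$ whenever $\operatorname{crit}(f)\le\alpha$.* Apply Proposition 2.3 to each nonempty $F_k$, $k=1,\dots,\lceil\alpha\rceil$, with $\rho=\rho_n(k,y)$ and with $3(y+1)$ in place of $x$. The total probability of failure is at most $2\alpha e^{-1-y}\le e^{-x}$.

Given $f$, take $k=\max(1,\lceil\operatorname{crit}(f)\rceil)$. By (2.2), either $R(f)\le\rho_n(k,y)\le p(f)$, or $R(f)\le R_n(f)/(1-3\epsilon/5)$. As $R_n(f)\ge0$, both cases give $R(f)\le(1+2\epsilon)R_n(f)+p(f)$, as required.

*Step 3.* Fix $f\in\mathcal F$, and let $\Gamma(f)$ be the expression in square brackets in the theorem. Lemma 4.1 with $a=\epsilon$ gives $Q(f)\le\Gamma(f)$ with probability at least $1-e^{-x}$, because $(1+2\epsilon)(1+\epsilon/4)\le1+3\epsilon$ and $1+2\epsilon\le1/\epsilon$. So, with probability at least $1-3e^{-x}$,
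$$R(\hat f)+p(\hat f)\le Q(\hat f)\le Q(f)\le\Gamma(f).$$
Let the deterministic number $\Gamma(f)$ decrease to its infimum along a sequence. The events $\{R(\hat f)+p(\hat f)\le\Gamma(f)\}$ decrease, so their intersection obeys the same probability bound. ∎

## 5. Proof of Theorem C

By homogeneity, a single bound on the unit sphere of $\ell_1$ suffices, and Theorem B is not needed. We use Maurey's random approximation [15] at dyadic scales. This idea is taken from Haviv and Regev [5], whose Theorem 4.1 is a close two-sided relative of the next lemma for $q=2$. We average over the approximation, as in the margin bounds of [17], and a soft threshold replaces the decomposition into level sets used in [5].

Two scalar facts are needed. The first is Hoeffding's inequality [6]: an average of $k$ independent $[-1,1]$-valued variables differs from its mean by more than $\delta$ with probability at most $2e^{-k\delta^2/2}$.

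The second is a standard self-normalized bound (compare [3]). For a bounded function $D$ and $s,t>0$, with probability at least $1-e^{-s}$,
$$(P-P_n)D\le t\,(P+P_n)D^2+\frac s{nt}. \tag{5.1}$$
Indeed, $e^{z-z^2}\le1+z+z^2$ for every real $z$: for $z\le1$ even $e^z$ obeys this bound, and for $z>1$ the left-hand side is below $1$. Hence $Pe^{-tD-t^2D^2}\le e^{-tPD+t^2PD^2}$, and (5.1) follows from independence and Markov's inequality.

**Lemma 5.1.** *Let $P$ be a law on $[-1,1]^m$, with $m,n\ge2$, and put $\ell_w(z)=|\langle w,z\rangle|^q$, where $q\ge2$. Let $x>0$ and $0<\epsilon<1/2$. With probability at least $1-e^{-x}$, every $w$ with $\|w\|_1=1$ satisfies*
$$P\ell_w\le(1+\epsilon)P_n\ell_w+Cq^2\,\frac{(\log n)^2(x+\log n\log m)}{n\epsilon}.$$

**Proof.** Set $J=\lceil\log_2n\rceil$, $A=16q^2\log n$ and $\delta_j=2\sqrt{2^{-j}\log n}$. Given $w$, let $V_1,V_2,\dots$ be independent vectors, each equal to $\operatorname{sign}(w_k)e_k$ with probability $|w_k|$. Their mean is $w$. For $0\le j\le J$ define
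$$g_j(z)=\Big(\Big|2^{-j}\sum_{i\le2^j}\langle V_i,z\rangle\Big|-\delta_j\Big)_+^q .$$
Then $0\le g_j\le1$, and $g_0=0$ because $\delta_0>1$.

Fix $z$ and let $h=|\langle w,z\rangle|\le1$. By Hoeffding's inequality, outside an event of probability at most $2/n^2$ we have $h-2\delta_j\le g_j(z)^{1/q}\le h$, and so $|g_j(z)-h^q|\le2q\delta_jh^{q-1}$. Put $\bar\ell=\ell_w+1/n$. Since $h^{2q-2}\le h^q$ and $2^j\le2n$, we obtain the pointwise bound
$$\mathbb E_V(g_j-\ell_w)^2\le4q^2\delta_j^2\,\ell_w+\frac2{n^2}\le A2^{-j}\bar\ell .$$
With $D_j=g_j-g_{j-1}$ for $1\le j\le J$, it follows that
$$\mathbb E_VD_j^2\le6A2^{-j}\bar\ell,\qquad\mathbb E_V|\ell_w-g_J|\le\sqrt{\frac{A\bar\ell}n}\le\frac\epsilon{12}\bar\ell+\frac{3A}{n\epsilon}. \tag{5.2}$$

The function $D_j$ is determined by $2^j$ signed basis vectors. It thus belongs to a set of at most $(2m)^{2^j}$ functions, and this set does not depend on $w$. Apply (5.1) to each of them with
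$$t_j=\frac{2^j\epsilon}{24AJ},\qquad s_j=2^j\log(4m)+x .$$
The total probability of failure is at most $e^{-x}\sum_{j\ge1}2^{-2^j}\le e^{-x}$. On the complementary event, write $\ell_w=\sum_{j=1}^JD_j+(\ell_w-g_J)$, sum the bounds (5.1), and average over $V$ using (5.2):
$$(P-P_n)\ell_w\le\Big(\frac\epsilon4+\frac\epsilon{12}\Big)(P+P_n)\bar\ell+\frac{24AJ\,(J\log(4m)+x)+6A}{n\epsilon}.$$
Rearranging proves the lemma, since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

**Proof of Theorem C.** After dividing $(X,Y)$ by $K(d)$, we may assume that $K(d)=1$. Let $W=(Y,X)$, $H=\|W\|_\infty^q$ and $T=3\log n>2$. Then $\mathbb Ee^H\le4$. Since $h^2e^{-h}$ decreases for $h\ge2$,
$$\mathbb EH\mathbf 1_{\{H>T\}}\le\mathbb EH^2\mathbf 1_{\{H>T\}}\le4T^2e^{-T}\le4T^2/n. \tag{5.3}$$
Put
$$\Lambda=\frac{(\log n)^3(x+\log n\log d)}{n\epsilon},\qquad N(\beta)=1+\|\beta\|_1^q,\qquad w=\frac{(1,-\beta)}{1+\|\beta\|_1}.$$

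Apply Lemma 5.1 to $U=T^{-1/q}W\mathbf 1_{\{H\le T\}}\in[-1,1]^{d+1}$. We have
$$T|\langle w,U\rangle|^q\le|\langle w,W\rangle|^q\le T|\langle w,U\rangle|^q+H\mathbf 1_{\{H>T\}}$$
and $(1+\|\beta\|_1)^q\le2^{q-1}N(\beta)$. So by (5.3), with probability at least $1-e^{-x}$,
$$R^{(q)}(\beta)\le(1+\epsilon)R_n^{(q)}(\beta)+C_q\Lambda N(\beta)\qquad\text{for all }\beta. \tag{5.4}$$

Next fix $\beta$, and let $g=|\langle w,W\rangle|^q\le H$. By (5.3), $Pg^2\le TPg+4T^2/n$. Also $\mathbb E\exp(\max_ig(Z_i))\le4n$, so $b_n(g)\le\log_2(4n)$ by Jensen's inequality. Lemma 4.1 with $B=2T$ and $a=\epsilon$ shows that, with probability at least $1-e^{-x}$,
$$R_n^{(q)}(\beta)\le(1+\epsilon/4)R^{(q)}(\beta)+C_q\Lambda N(\beta). \tag{5.5}$$

Since $(4q-2)/q\ge3$ and $n,d\ge2$, we can choose $c(q)$ so that $\kappa=c(q)\omega\ge C_q\Lambda$. The vector $\hat\beta_n$ minimizes $R_n^{(q)}+\kappa N$. Hence (5.4) and (5.5) give
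$$R^{(q)}(\hat\beta_n)\le(1+\epsilon)\big(R_n^{(q)}(\beta)+\kappa N(\beta)\big)\le(1+2\epsilon)R^{(q)}(\beta)+3\kappa N(\beta).$$
Pass to the infimum over $\beta$ as in Step 3 of Section 4, and take $c'(q)=3c(q)$. ∎

## 6. Remarks on the differences between the proofs

Talagrand's inequality for bounded classes has several proofs that are simpler than the original one. They use the entropy method [4, 7, 10, 12], infimum-convolution inequalities [16], or symmetrization [14]. For example, Panchenko's short argument [14] starts from the convex distance inequality on the discrete cube and produces a random variance term. A second concentration inequality controls that term, and the contraction principle relates its mean to $\sigma^2(G)$. Substituting any of these proofs into [1] still leaves the unbounded part of the class to be handled.

Inequality (2.1) avoids both difficulties by splitting the contribution of one observation into three parts.

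1. The linear part $L$ is a centered scalar variable. It costs only the deterministic variance $v$, so no random variance appears.
2. The remainder $T-L$ is nonnegative, so a first-order estimate suffices. Its cost is absorbed by replacing $\xi$ with $2\xi$. Each summand is doubled once, and the factor $2$ does not accumulate in the induction.
3. Large observations cost the additive term $\tau$. The class is never truncated or recentered after truncation. The bound $n\tau\le2$ is a variant of the classical comparison between the tail of a maximum and the sum of the individual tails (see [11, Chapter 2]).

The price is that Corollary 2.2 bounds only the upper tail, and only above twice the mean. Nothing is lost in Theorems A and B, since [9] uses Adamczak's theorem on the localized class with the same factor $2$.
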